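\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newenvironment{prof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand\Z{\mathbb{Z}}
\newcommand\pmax{p_{\max}}
\newcommand\wlp{w^{LP}}
\newcommand\wopt{w^{opt}}
\newcommand\mopt{m^{opt}}
\DeclareMathOperator{\diag}{diag}

\title{Harmonic Periodic Scheduling with Aligned Release Dates and Deadlines: a Constant Ratio and a Tight Square-Root Integrality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study non-preemptive zero-jitter scheduling of jobs with harmonic periods. Periods, release dates and deadlines are multiples of a basic cycle, and each job runs inside a cycle. The objective is to minimize the width, which is the part of the cycle reserved for the jobs. On one machine, we give a deterministic polynomial algorithm of width at most $\wlp+4.3\sqrt{\wlp\pmax}+5.6\,\pmax$, where $\wlp$ is the preemptive optimum and $\pmax$ is the largest processing time. Its ratio is below $11$ for any number of periods, and tends to $1$ as the jobs become small. The square-root gap to $\wlp$ is optimal up to a constant factor. On $m$ identical machines the ratio is $2+O(1/\sqrt m)$, and any ratio below $2$ is NP-hard to achieve for every $m$.
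\end{abstract}

\section{Introduction}

A time-triggered bus such as FlexRay repeats a communication cycle of fixed length. One part of the cycle is reserved for periodic signals, and the designer wants this part to be short. A signal cannot be sent before it has been computed, and it must arrive before it is used. It therefore has a release date and a deadline, which are commonly rounded to whole cycles~\cite{HB}.

Hanen and Hanz\'alek~\cite{HH} turn harmonic periodic scheduling into a 2D packing problem. Without release dates and deadlines, they obtain a reserved part of width at most $\wopt+\pmax$, where $\wopt$ is the optimum and $\pmax$ is the largest processing time. They end with the observation that their transformation breaks a time window into non-consecutive positions, and they give no guarantee for that case.

This paper treats that case in their model: periods are harmonic, windows consist of whole cycles, and no job crosses a cycle boundary. Let $\wlp\le\wopt$ be the optimal width when preemption is allowed. Our main result (Theorem~\ref{th:main}) is a polynomial algorithm for one machine with width
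\begin{equation}
w\le \wlp+4.3\sqrt{\wlp\pmax}+5.6\,\pmax .
\label{eq:main}
\end{equation}
The bound does not depend on the number of jobs, the number of periods or the hyperperiod. It gives a constant ratio, as well as the guarantee $(1+\varepsilon)\wopt+O(\pmax/\varepsilon)$ for all $0<\varepsilon\le 1$. The square root in (\ref{eq:main}) is necessary: there are instances with arbitrarily large $\wlp/\pmax$ and $\wopt\ge\wlp+\sqrt{\wlp\pmax}/16$ (Theorem~\ref{th:gap}). Without windows the difference $\wopt-\wlp$ is at most $\pmax$.

On $m$ identical machines, the width is approximated within $2+O(1/\sqrt m)$, and no ratio below $2$ is possible unless P${}={}$NP (Theorem~\ref{th:parallel}). We also derive an asymptotic ratio of $1.7$ for the number of machines. For unaligned windows of length at least $\pmax$, we obtain a constant speed-up factor.

\section{State of the art}

Non-preemptive periodic scheduling with harmonic periods is strongly NP-hard on one machine~\cite{CK,KAL}. Without windows, Eisenbrand et al.~\cite{E} give a 2-approximation for the number of machines, in a model where machines need not share a cycle. The packing view is developed in~\cite{Luk,HH,GHH}. Recently Hanen, Grus, Hanz\'alek and Lenstra~\cite{HGHL} minimized the width, which they call the periodic makespan, in polynomial time when processing times are also harmonic and there are no windows. Theorem~\ref{th:parallel} shows that windows make even unit processing times hard. Problems with windows have been solved by heuristics and integer programming, see for example~\cite{HB}.

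With a single period, our problem is restricted assignment with interval restrictions. There, the rounding of Lenstra, Shmoys and Tardos~\cite{LST} loses at most $\pmax$, and Maack, Pukrop and Rodriguez Rasmussen~\cite{MPR} reach the ratio $2-1/24$. With several periods, rounding each period separately loses $\pmax$ per period, and randomized rounding~\cite{RT} gives a ratio $O(\log n/\log\log n)$ for $n$ jobs once the program is reduced as in Section~\ref{sec:approx}. To our knowledge, no constant ratio was known.

The difficulty is that of an online problem. A job with a short period is placed once, and this place must suit many different combinations of jobs with longer periods. A similar link between trees and adaptive adversaries appears in discrepancy theory~\cite{BJMSS}. For $N$ machines and arbitrary eligible sets, deterministic online rounding loses a factor $\Theta(\log N/\log\log N)$~\cite{LLMV,LX}. The additive errors of the online chairman and carpool problems also grow with $N$~\cite{CNPTW}. We show that the factor becomes constant when the eligible sets are intervals.

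Our rounding keeps a matrix positive definite under rank-one updates, in the spirit of Batson, Spielman and Srivastava~\cite{BSS}. It uses classical facts on Stieltjes matrices~\cite{BP}, symmetric matrix scaling~\cite{MO}, and the flow method for electrical networks~\cite{LP}. We prove the versions that we need.

\section{Time windows in the harmonic case}

\subsection{Problem definition}

Time is divided into cycles of length $\tau$, which we call \emph{rows}. Row $t\in\Z$ is the interval $[t\tau,(t+1)\tau)$. There are $n$ jobs $J_1,\ldots,J_n$. Job $J_i$ has a processing time $p_i>0$ and a period $T_i=B_i\tau$, where $B_i$ is a positive integer. The periods are harmonic, and the jobs are numbered so that $B_i$ divides $B_{i+1}$. The release date $r_i$ and the deadline $d_i$ are multiples of $\tau$ with $0<d_i-r_i\le T_i$. They define the \emph{window}
$$I_i=\{r_i/\tau,\ldots,d_i/\tau-1\}.$$
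All numbers are rational and written in binary, so the hyperperiod may contain exponentially many rows.

A schedule gives each job a row $v_i\in I_i$ and an offset $u_i\ge0$. Job $J_i$ then occupies the segment $[u_i,u_i+p_i)$ of every row $t\equiv v_i \pmod{B_i}$. Two jobs that share a row must have disjoint segments. With several machines, each job is also given one machine for all its occurrences, and this condition applies to each machine.

The \emph{width} of a schedule is $w=\max_i(u_i+p_i)$. The schedule can be executed as it is if $w\le\tau$, and in general it can be executed at speed $w/\tau$. We denote by $\wopt$ the least width on one machine.

Given $v_1,\ldots,v_n$, let $S(t)$ be the list of jobs occupying row $t$, in increasing order of index. The \emph{load} $\ell(t)$ is their total processing time. The following lemma expresses the well-known canonical order~\cite{Luk,E,GHH}.

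\begin{lemma}
If $J_i\in S(t)$, then $S(t)$ and $S(v_i)$ coincide up to $J_i$. Consequently, a deterministic rule that places the jobs of a list one by one, without looking ahead, gives a periodic schedule when it is applied to every $S(t)$. On one machine, the least width for the given rows is $\max_t\ell(t)$.
\label{lem:rows}
\end{lemma}
\begin{prof}
We have $t\equiv v_i\pmod{B_j}$ for every $j\le i$, which proves the first claim. The rule therefore gives $J_i$ the same machine and offset in all its rows, and they can be computed from $S(v_i)$. On one machine, use the rule that starts each job when the previous one ends.
\end{prof}

A \emph{fractional solution} gives each job a $B_i$-periodic function $x_i:\Z\to[0,1]$ that vanishes outside $I_i+B_i\Z$ and satisfies $\sum_{t\in I_i}x_i(t)=1$. Its load is $F(t)=\sum_ip_ix_i(t)$. We define
\begin{equation}
\wlp=\min_x\max_{t\in\Z}F(t).
\label{eq:lp}
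\end{equation}
By Lemma~\ref{lem:rows}, this is the least width when jobs may be cut into pieces, each piece being strictly periodic. Notice that $\wopt\ge\max(\wlp,\pmax)$. If every window is a whole period, putting each job in turn in a least loaded row shows that $\wopt\le\wlp+\pmax$.

\subsection{Stieltjes matrices and the rounding step}

We will subtract the rounding error of each row from the diagonal of a fixed matrix, and keep the result positive definite. The diagonal then stays positive, which bounds the errors. The off-diagonal entries tie the rows of a window together, and this guarantees that one of them can always take the next job.

A \emph{Stieltjes matrix} is a symmetric positive definite matrix whose off-diagonal entries are nonpositive. Inequalities between vectors or matrices are entrywise. For a symmetric matrix $M$ and vectors $f,h,g$ with $g_a=f_ah_a$, expanding the squares gives the ground state identity
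\begin{equation}
g^{\top}Mg=\sum_{a<b}(-M_{ab})f_af_b(h_a-h_b)^2+\sum_af_a(Mf)_a\,h_a^2 .
\label{eq:ground}
\end{equation}

\begin{lemma}
Let $M$ be symmetric with nonpositive off-diagonal entries. Then $M$ is positive definite if and only if $Mf>0$ for some $f>0$. In that case $M^{-1}\ge0$.
\label{lem:stieltjes}
\end{lemma}
\begin{prof}
If such an $f$ exists, (\ref{eq:ground}) shows that $M$ is positive definite. Conversely, let $M$ be positive definite and let $Mf\ge0$. Split $f=f^+-f^-$ into its positive and negative parts. Their supports are disjoint, so $(f^-)^{\top}Mf^+\le0$. Hence
$$0\le (f^-)^{\top}Mf\le-(f^-)^{\top}Mf^-,$$
and $f^-=0$. This proves $M^{-1}\ge0$. No row of $M^{-1}$ is zero, so $f=M^{-1}\mathbf 1$ is positive.
\end{prof}

Fix an integer $L\ge 1$ and positive weights $\theta_1,\ldots,\theta_L$. The weight $\theta_k$ will tie rows at distance $k$. Let
\begin{equation}
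\rho=\sum_{k=1}^L\frac1{3k^3\theta_k}.
\label{eq:rho}
\end{equation}

\begin{lemma}
Let $I$ be an interval of at most $L$ integers, and let $h\in\mathbb R^I$ have mean $\bar h$. For every $v\in I$,
$$(h_v-\bar h)^2\le\rho\sum_{a,b\in I,\ a<b}\theta_{b-a}(h_a-h_b)^2 .$$
\label{lem:flow}
\end{lemma}
\begin{prof}
List $I$ as $t_1=v,t_2,\ldots,t_{|I|}$ so that every $\{t_1,\ldots,t_j\}$ is an interval. Let $\mu_j$ be the mean of $h$ on that interval. Since $\mu_{j+1}-\mu_j=(h_{t_{j+1}}-\mu_j)/(j+1)$,
$$\bar h-h_v=\sum_{j=1}^{|I|-1}\sum_{l=1}^j\frac{h_{t_{j+1}}-h_{t_l}}{j(j+1)} .$$
Each pair of elements of $I$ appears once. For fixed $j$, the distances $|t_{j+1}-t_l|$ are exactly $1,\ldots,j$. By the Cauchy--Schwarz inequality, the claim holds with $\rho$ replaced by
$$\sum_{k=1}^L\frac1{\theta_k}\sum_{j\ge k}\frac1{j^2(j+1)^2}.$$
This is at most $\rho$, because $3/(j^2(j+1)^2)\le j^{-3}-(j+1)^{-3}$.
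\end{prof}

The next lemma is the core of the paper. We write $E_v$ for the matrix whose only nonzero entry is a $1$ in position $(v,v)$.

\begin{lemma}
Let $M$ be a Stieltjes matrix. Let $I$ be a subset of its indices, identified with an interval of at most $L$ integers, such that
\begin{equation}
-M_{ab}\ge\theta_{|a-b|}\qquad\text{for all distinct }a,b\in I.
\label{eq:tie}
\end{equation}
Let $x$ be a probability vector supported on $I$, and let $p,\lambda>0$ satisfy $p\rho+1/\lambda<1$. Then there is $v\in I$ such that $M+\lambda p\diag(x)-pE_v$ is a Stieltjes matrix.
\label{lem:step}
\end{lemma}
\begin{prof}
Let $O$ be the set of indices outside $I$. If it is not empty, consider the Schur complement $M_{II}-M_{IO}M_{OO}^{-1}M_{OI}$. It is positive definite. By Lemma~\ref{lem:stieltjes} it is entrywise at most $M_{II}$, so it satisfies (\ref{eq:tie}). Adding a diagonal matrix supported on $I$ leaves $M$ positive definite if and only if it leaves the Schur complement positive definite. We may thus assume that $I$ is the whole index set.

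Let $M'=M+\lambda p\diag(x)$, which is positive definite. The function
$$f\longmapsto\tfrac12f^{\top}M'f-\frac1{|I|}\sum_{a\in I}\ln f_a$$
tends to $+\infty$ at infinity and at the boundary of the positive orthant. It therefore has a minimizer $f>0$, at which
\begin{equation}
f_a(M'f)_a=1/|I|\qquad\text{for all }a\in I.
\label{eq:scale}
\end{equation}
Choose $v\in I$ with $f_v$ minimum. Summing (\ref{eq:scale}) gives
\begin{equation}
1=f^{\top}M'f\ge\lambda p\sum_ax_af_a^2\ge\lambda pf_v^2 .
\label{eq:mass}
\end{equation}
Let $g\neq0$ and put $h_a=g_a/f_a$. Then
\begin{align*}
g^{\top}M'g&\ge f_v^2\sum_{a<b}\theta_{b-a}(h_a-h_b)^2+\frac1{|I|}\sum_ah_a^2\\
&\ge f_v^2\left(\frac{(h_v-\bar h)^2}{\rho}+\lambda p\,\bar h^2\right)\\
&\ge\frac{f_v^2h_v^2}{\rho+1/(\lambda p)}=\frac{p\,g_v^2}{p\rho+1/\lambda}.
\end{align*}
The first line uses (\ref{eq:ground}), (\ref{eq:tie}), (\ref{eq:scale}) and the choice of $v$. The second uses Lemma~\ref{lem:flow}, convexity of the square and (\ref{eq:mass}). The third is the Cauchy--Schwarz inequality.

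Hence $g^{\top}M'g>pg_v^2$ if $g_v\ne0$. The same inequality holds if $g_v=0$, since $M'$ is positive definite. So $M'-pE_v$ is positive definite.
\end{prof}

\subsection{From one period to the next}

Assume in this subsection that all windows have at most $L$ rows. Let $U=I_1\cup\cdots\cup I_n$, so that $|U|\le nL$, and fix a number
\begin{equation}
D>2\sum_{k=1}^L\theta_k .
\label{eq:D}
\end{equation}
For a positive integer $B$ and a $B$-periodic function $e$, consider the operator that maps a $B$-periodic function $f$ to
$$t\longmapsto (D-e(t))f(t)-\sum_{k=1}^L\theta_k\big(f(t+k)+f(t-k)\big).$$
Its matrix is indexed by the residues modulo $B$. It is symmetric and has nonpositive off-diagonal entries. Let $M_B(e)$ be its principal submatrix on the residues of the elements of $U$. This submatrix has order at most $nL$, however large $B$ is.

\begin{lemma}
If $e$ is $B$-periodic, $B$ divides $B'$, and $M_B(e)$ is a Stieltjes matrix, then so is $M_{B'}(e)$.
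\label{lem:lift}
\end{lemma}
\begin{prof}
By Lemma~\ref{lem:stieltjes}, there is a $B$-periodic function $f$, positive on $U+B\Z$ and zero elsewhere, such that
$$(D-e(t))f(t)>\sum_{k=1}^L\theta_k\big(f(t+k)+f(t-k)\big)\qquad\text{for all }t\in U.$$
Replace $f$ by zero outside $U+B'\Z$. The new function is $B'$-periodic. For $t\in U$, the left side is unchanged and the right side does not increase. Lemma~\ref{lem:stieltjes} now applies to $M_{B'}(e)$.
\end{prof}

\begin{theorem}
Let $x$ be a rational fractional solution with load $F$, let all windows have at most $L$ rows, and let $\varepsilon>0$ be rational. In time polynomial in $L$ and the input size, one can find rows $v_i\in I_i$ such that
$$\ell(t)\le(1+\varepsilon)F(t)+4.6\,(1+1/\varepsilon)\,\pmax\qquad\text{for every }t\in\Z.$$
\label{th:round}
\end{theorem}
\begin{prof}
Put $\lambda=1+\varepsilon$, $\gamma=(1+1/\varepsilon)\pmax$ and $D=4.6\,\gamma$. Weights of order $k^{-3/2}$ keep both sums (\ref{eq:rho}) and (\ref{eq:D}) bounded. We choose rational weights with
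$$0.871\,\gamma k^{-3/2}\le\theta_k\le0.88\,\gamma k^{-3/2}.$$
As $\sum_{k\ge1}k^{-3/2}<2.613=3\times0.871$, we have $\rho<1/\gamma$, and so $p_i\rho+1/\lambda<1$ for all $i$. Condition (\ref{eq:D}) holds because $2\times0.88\times2.613<4.6$.

We choose $v_1,v_2,\ldots$ in this order. Let $\chi_j$ be the indicator function of $v_j+B_j\Z$. The error after $i$ jobs is the $B_i$-periodic function
$$e_i=\sum_{j\le i}p_j(\chi_j-\lambda x_j).$$
We maintain the property that $M_{B_i}(e_i)$ is a Stieltjes matrix. With $B_0=1$ and $e_0=0$, it holds for $i=0$ by (\ref{eq:D}).

Assume that it holds for $i-1$. By Lemma~\ref{lem:lift}, $M=M_{B_i}(e_{i-1})$ is a Stieltjes matrix. The rows of $I_i$ are distinct modulo $B_i$, and they satisfy (\ref{eq:tie}) by construction. Lemma~\ref{lem:step} gives $v_i\in I_i$ for which
$$M_{B_i}(e_i)=M+\lambda p_i\diag(x_i)-p_iE_{v_i}$$
is a Stieltjes matrix.

The algorithm tries the rows of $I_i$ and keeps any one for which this matrix is positive definite. Each test is an exact Gaussian elimination on a matrix of order at most $nL$. The entries are explicit sums of $D$, weights and terms $p_j$ or $\lambda p_jx_j(t)$, with signs, so they have polynomial size. The vector $f$ of Lemma~\ref{lem:step} is never computed.

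Finally, consider a nonempty row $t$, and let $J_i$ be the last job of $S(t)$. The diagonal entry of $M_{B_i}(e_i)$ at $v_i$ is positive and at most $D-e_i(v_i)$. Since $t\equiv v_i\pmod{B_i}$, we get $e_i(t)=e_i(v_i)<D$. Therefore
$$\ell(t)=e_i(t)+\lambda\sum_{j\le i}p_jx_j(t)<D+\lambda F(t),$$
as required.
\end{prof}

Notice that $U$ may be replaced by any finite superset. With a single period, take all rows of that period. If an upper bound $\pmax$ is known in advance, the choice of $v_i$ uses nothing about later jobs. Theorem~\ref{th:round} is then a deterministic online rounding for load balancing with interval restrictions.

\subsection{Approximation}
\label{sec:approx}

It remains to handle long windows and to solve (\ref{eq:lp}) without listing the rows of the hyperperiod.

\begin{theorem}
For harmonic periods, with periods, release dates and deadlines that are multiples of $\tau$, a deterministic polynomial algorithm finds a one machine schedule of width
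$$w\le\wlp+4.3\sqrt{\wlp\pmax}+5.6\,\pmax\le10.9\,\wopt.$$
\label{th:main}
\end{theorem}
\begin{prof}
Call a job \emph{loose} if its window has at least $n$ rows. A loose job $J_j$ has $B_j\ge n$, so it occupies at most one of any $n$ consecutive rows. Take the loose jobs in order of index. Among the first $n$ rows of $I_i$, one is occupied by no earlier loose job, and we choose it as $v_i$. By Lemma~\ref{lem:rows}, no two loose jobs share a row. They add at most $\pmax$ to every load.

Now consider only the other jobs, if there are any, and let $U$ be the union of their windows. We have $|U|\le n^2$. We claim that $\max_tF(t)=\max_{t\in U}F(t)$ for each of their fractional solutions. Let $F(t)>0$ and let $i$ be the largest index with $x_i(t)>0$. There is $t'\in I_i$ with $t'\equiv t\pmod{B_i}$. Then $x_j(t')=x_j(t)$ for all $j\le i$, so $F(t')\ge F(t)$, which proves the claim.

For these jobs, (\ref{eq:lp}) is thus a linear program of polynomial size. Compute an optimal solution, of value $W\le\wlp$. Apply Theorem~\ref{th:round} with $L=n$ and a rational $\varepsilon=c\sqrt{\pmax/W}$, where $2\le c\le2.3$. In this range $c+4.6/c\le4.3$, so every load is at most
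$$W+4.3\sqrt{W\pmax}+4.6\,\pmax .$$
Add the loose jobs and apply Lemma~\ref{lem:rows}. The last inequality of the theorem follows from $\wopt\ge\max(\wlp,\pmax)$.
\end{prof}

\subsection{The square root is necessary}

Our lower bounds use the mixed radix structure of~\cite{HH}. A \emph{tree instance} consists of positions $0,\ldots,Q-1$ and a finite rooted tree in which each node has at most $Q$ children. Unit jobs are attached to the nodes, and each job must be put at a position of a given interval. The load of a position along a root-to-leaf path counts the jobs of that path put at that position. Fractional loads are defined in the same way.

\begin{lemma}
A tree instance is equivalent to a periodic instance with the same jobs, in which jobs at depth $k$ have period $Q^{k+1}\tau$. The maximum load is preserved for both integral and fractional solutions.
\label{lem:tree}
\end{lemma}
\begin{prof}
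Label the children of each node by distinct digits in $\{0,\ldots,Q-1\}$. For the node reached by $c_1,\ldots,c_k$, obtain the window of each job by shifting its interval by $c_1Q+\cdots+c_kQ^k$. Put at position $a$, this job occupies the rows whose lowest digits in base $Q$ are $a,c_1,\ldots,c_k$. So the jobs in any row lie at one position on one path from the root. Conversely, every position and root-to-leaf path correspond to some row.
\end{prof}

\begin{theorem}
For every integer $K\ge1$ there is an instance with unit processing times such that $\wlp=256K^2$ and $\wopt\ge\wlp+K$.
\label{th:gap}
\end{theorem}
\begin{prof}
Let $q=8K$ and $W=4q^2=256K^2$. We first describe a game on the positions $1,\ldots,2q$. An adversary presents unit jobs one at a time. Each job has an interval, and is fractionally split into halves at its two ends. The scheduler then puts it anywhere in the interval. The error $e(a)$ is the integral load of $a$ minus its fractional load. The errors are multiples of $1/2$ and sum to zero. The game stops as soon as an error exceeds $K$.

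The adversary plays phases $s=1,\ldots,q$. At the start of phase $s$, a counter $j$ is set to $1$. The adversary repeatedly presents a job with interval $[s,q+j]$. If the job is put at $s$, the counter becomes $\max(j-1,1)$. Otherwise it becomes $j+1$. The phase ends when $j=q+1$ or when it contains $8q^2$ jobs.

\emph{The fractional loads never exceed $W$.} Consider a moment when all errors are at most $K$. Every set of positions then has total error at least $-2qK=-q^2/4$. Among the jobs presented so far with right end $q+j$, let $\alpha_j$ be the number put at their left end, and let $\beta_j$ be the number of others. Put $\alpha_{q+1}=0$.

Within the phases, the counter has moved $\beta_j$ times from $j$ to $j+1$, and $\alpha_{j+1}$ times from $j+1$ to $j$. These moves alternate in each phase, so $\beta_j-\alpha_{j+1}\le q$. It follows that
$$-\frac{q^2}4\le\sum_{a=q+j}^{2q}e(a)\le\frac12\sum_{l=j}^q(\beta_l-\alpha_l)\le\frac{q^2-\alpha_j}2 .$$
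Hence $\alpha_j\le3q^2/2$ for all $j$, and
\begin{equation}
\alpha_j+\beta_j\le3q^2+q<4q^2 .
\label{eq:uses}
\end{equation}
Counting the job that stops the game, each right end is used at most $4q^2$ times. Each left end is used at most $8q^2$ times. Every use adds $1/2$, so all fractional loads are at most $W$.

\emph{Some error eventually exceeds $K$.} Suppose that all $q$ phases are completed and this has not happened. By (\ref{eq:uses}) there are fewer than $4q^3$ jobs, so fewer than $q/2$ phases contain $8q^2$ jobs. More than $q/2$ phases therefore end with $j=q+1$.

In such a phase $s$, consider the last moment when $j=1$. Afterwards, each increase of the counter lowers $e(s)$ by $1/2$, and each decrease raises it by $1/2$. So the phase ends with $e(s)\le K-q/2$. Later intervals do not contain $s$. The final sum of the errors is thus less than $2qK-q^2/4=0$, a contradiction.

\emph{The instance.} Take the finite tree of all plays, with $Q=2q+1$. Each inner node carries the job presented there, and has one child for each possible answer. At each leaf some position $a$ has $e(a)\ge K+1/2$. If $F_a$ is its fractional load in this play, attach to the leaf $\lfloor W-F_a\rfloor$ jobs with interval $\{a\}$. Also attach $W$ jobs with interval $\{0\}$ to the root.

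The adversary's fractional solution has maximum load $W$, and position $0$ forces this value. So $\wlp=W$. An integral solution answers every inner node and so determines one play. Along that play, the load of the position $a$ chosen at its leaf is at least
$$F_a+K+\tfrac12+\lfloor W-F_a\rfloor\ge W+K.$$
Lemma~\ref{lem:tree} gives the periodic instance.
\end{prof}

\subsection{Parallel machine case}

We keep the same model, now with $m$ identical machines that have common rows. Let $\wopt_m$ be the least width.

\begin{theorem}
On $m$ machines, a polynomial algorithm finds a schedule of width at most
$$\wopt_m+4.3\sqrt{\frac{\wopt_m\pmax}m}+\Big(1+\frac{4.6}m\Big)\pmax\le\Big(2+\frac{4.3}{\sqrt m}+\frac{4.6}m\Big)\wopt_m .$$
For every fixed $m\ge1$, no polynomial algorithm has a ratio below $2$ unless P${}={}$NP, even with three periods and unit processing times.
\label{th:parallel}
\end{theorem}
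\begin{prof}
The rows of an optimal schedule show that $\wlp\le m\wopt_m$. Choose the rows by Theorem~\ref{th:main}. In Lemma~\ref{lem:rows}, use the list rule that appends each job to the first least loaded machine. In row $t$, job $J_i$ ends by $(\ell(t)-p_i)/m+p_i$. Together with $\pmax\le\wopt_m$, this gives the bounds.

For the hardness, we reduce from 3-SAT in which each clause has only positive or only negative literals. This problem is NP-complete~\cite{GJ}. Let the variables be $y_1,\ldots,y_N$. We build a tree instance, with $Q$ larger than both $3N$ and the number of clauses. The root carries one job for each $y_j$, with interval $\{3j-2,3j-1\}$. Its right position means that $y_j$ is true.

Consider a positive clause on variables with indices $j_1<\cdots<j_c$, and let
$$A_1=[3j_1-3,\,3j_1-2],\qquad A_h=[3j_{h-1}-2,\,3j_h-2]\quad(2\le h\le c).$$
Let $n_h$ be the number of root intervals that meet $A_h$. All of them lie inside $A_h$, except that of $y_{j_h}$, which has only its left position there. Give the root a child that carries one \emph{clause job}, with interval $A_1\cup\cdots\cup A_c$. Give this node $c$ children. The $h$-th of them carries $|A_h|-n_h$ \emph{fillers} with interval $A_h$. Negative clauses are treated in the same way after the reflection $a\mapsto3N-a$, which exchanges left and right positions.

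Suppose that all loads are at most $1$, and consider a positive clause. If $y_{j_h}$ is false, the root jobs and the fillers of the $h$-th child use all of $A_h$, so the clause job is outside $A_h$. The clause job lies in some $A_h$, and hence the clause is satisfied.

Conversely, place the root jobs according to a satisfying assignment. For each positive clause, choose $h$ with $y_{j_h}$ true, and put the clause job at $3j_h-3$. This position belongs to $A_h$, to no other $A_{h'}$, and to no root interval. Each $A_{h'}$ now contains at most $n_{h'}$ root and clause jobs, so its fillers fit. Negative clauses are symmetric in both directions.

The formula is thus satisfiable if and only if maximum load $1$ is possible. Add to the root $m-1$ jobs with interval $\{a\}$ for every position $a$. By Lemmas~\ref{lem:rows} and~\ref{lem:tree}, we get an instance with three periods in which $\wopt_m=1$ if the formula is satisfiable, and $\wopt_m\ge2$ otherwise.
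\end{prof}

We can also fix the width and minimize the number of machines, which is the bin packing question raised in~\cite{HH}.

\begin{corollary}
Let $w\ge\pmax$, and let $\mopt$ be the least number of machines that admit a schedule of width at most $w$. A polynomial algorithm finds such a schedule on at most $1.7\,\mopt+6\sqrt{\mopt}+12$ machines.
\end{corollary}
\begin{prof}
Scale so that $w=1$. We use the Harmonic rule of Lee and Lee~\cite{LL}. For $k\le5$, jobs of size in $(1/(k+1),1/k]$ have weight $1/k$ and are packed $k$ per machine. Jobs of size $p\le1/6$ have weight $6p/5$ and are packed by Next Fit. Machines are numbered in the order in which they are opened. All machines used for a list, except at most six, receive weight at least $1$.

A set of total size at most $1$ has weight at most $1.7$. Indeed, its weight is at most $3/2$ if no size exceeds $1/2$. Otherwise one job has weight $1$, and the others have total size below $1/2$. For those others, the weight exceeds $6p/5$ only if $p>1/5$. The excess is below $1/10$ if $p>1/3$, and below $1/30$ if $p\le1/3$. There are at most two such jobs, and only one if some has $p>1/3$. The total weight is therefore at most $1+0.6+0.1$.

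Apply Theorem~\ref{th:main} with the weights as processing times. They are at most $1$, and the relaxation has value at most $1.7\,\mopt$. Every row gets weight at most $1.7\,\mopt+4.3\sqrt{1.7\,\mopt}+5.6$. Lemma~\ref{lem:rows} with the Harmonic rule completes the proof.
\end{prof}

\subsection{Unaligned release dates and deadlines}

Assume finally that no rows are given. A schedule is then any choice of starting times $s_i$ with $r_i\le s_i\le d_i-p_i$ such that the occurrences $[s_i+kT_i,s_i+kT_i+p_i)$ are pairwise disjoint.

\begin{corollary}
Let the periods be harmonic, and let $r_i,d_i$ be any rationals with $\pmax\le d_i-r_i\le T_i$ for all $i$. If there is a schedule on one machine of speed $1$, then a polynomial algorithm finds a schedule on one machine of speed $33$.
\label{cor:speed}
\end{corollary}
\begin{prof}
Let $\tau=T_1/\lceil2T_1/\pmax\rceil$. Since $T_1\ge\pmax$, we have $\pmax/3\le\tau\le\pmax/2$. Each interval $[r_i,d_i]$ therefore contains a whole row. Let $I_i$ be the set of the whole rows it contains.

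In a feasible schedule, every row holds at most $\tau$ units of work. Move the work that a job does in the incomplete first row of its interval to the next row, and the work in its incomplete last row to the previous row. This gives a fractional solution for the windows $I_i$ with loads at most $3\tau$. As $\pmax\le3\tau$, Theorem~\ref{th:main} gives width at most $10.9\times3\tau<33\tau$.
\end{prof}

\section{Conclusion}

With harmonic periods and windows made of whole cycles, the width can be approximated within a constant ratio. When $\wlp\ge\pmax$, the worst-case cost of forbidding preemption is of order $\sqrt{\wlp\pmax}$.

Three questions remain open. The best polynomial ratio on one machine lies between $2$ and $10.9$ if P${}\neq{}$NP. Theorem~\ref{th:gap} concerns the gap to $\wlp$, so an algorithm that uses a stronger lower bound might have a smaller additive error with respect to $\wopt$. Finally, we do not know whether Corollary~\ref{cor:speed} holds with some constant speed when windows may be shorter than $\pmax$.

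\end{document}
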